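# The evaluation complexity of second-order complementarity and its dependence on the number of constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Haeser's optimality condition CAKKT2 requires the sum $\sum_i\theta_ic_i(x)^2$ to be small, where $\theta_i$ is the tangent multiplier of the constraint $c_i$. We determine the exponential rate of the number of evaluations that this requirement costs. We consider problems with any number of variables, at most $m$ constraints, a known feasible point, an objective gap of at most one, and derivatives of orders $1$ to $p+1$ bounded by one in Euclidean norms. Subproblem work is not counted.

Let $p=2$, omit first-order complementarity, and set the other tolerances to $\varepsilon$. Without second-order complementarity, the cost is polynomial in $1/\varepsilon$, uniformly in $m$. With it, and with $m=\lfloor e^{A/\varepsilon}\rfloor$, the optimal cost is $\exp((E(A)+o(1))/\varepsilon)$, where $E(A)$ equals $A$ for $A\le1$, $4\sqrt A-A-2$ for $1\le A\le4$, and $2$ for $A\ge4$. In particular, a bound polynomial in $1/\varepsilon$ can be linear in $m$, but cannot carry a lower power of $m$. These statements are cases of one formula, which covers all $p\ge2$ and both complementarity tolerances. The lower bound holds for randomized algorithms and uses inequality constraints that satisfy MFCQ and CRCQ at every feasible point.

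**Keywords:** second-order optimality conditions, complementarity, tangent multipliers, evaluation complexity, lower bounds.

## 1 Introduction

Sequential optimality conditions hold at local minimizers without constraint qualifications, and each one defines a stopping test. The condition AKKT2 of [2] asks for approximate stationarity and for almost nonnegative curvature on a perturbed critical subspace. The curvature requirement can be written with tangent multipliers $\theta_i\ge0$. Haeser [13] observed that large tangent multipliers can hide negative curvature. His condition CAKKT2 limits them through $\theta_ic_i(x)^2\to0$, and also includes the first-order complementarity of [3]. He proposed the resulting test as a basis for complexity bounds. We ask how good such bounds can be.

Later work has examined the growth of tangent multipliers [14] and introduced other second-order sequential conditions [1, 18]. These results concern limit points. Polynomial complexity bounds for related second-order tests are known under bound and linear constraints [5, 15]. For nonlinear constraints, polynomial bounds are known for tests that do not limit the tangent multipliers [6, 9, 12].

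The lower bounds of [4, 8, 16, 19] are also polynomial in the inverse tolerance. Finding second-order points over polytopes is PLS-hard [17], but that result concerns running time under linear constraints. We are not aware of an earlier evaluation lower bound caused by second-order complementarity.

To see where the cost comes from, suppose that in some region of the $(s,u)$-plane the objective is $-\beta s$ and there is one constraint $c(s,u):=\delta e^{u-s}\le0$. Let $L:=f+\lambda c$ and $Q:=\nabla^2L+\theta\nabla c\nabla c^{\mathsf T}$. Since $\partial_sc+\partial_u^2c=0$ and $\partial_uc=c$,
$$\partial_sL+Q_{uu}=-\beta+\theta c^2 .$$
The Lagrange multiplier has cancelled. Second-order stationarity within $\varepsilon$ therefore forces $\theta c^2\ge\beta-2\varepsilon$, however small $\delta>0$ is. The test can thus reject a whole region of almost feasible points.

The objective is bounded below, so it must eventually flatten. To keep rejecting points, the violation must exceed $\varepsilon$ by then, for every $u$. We achieve this with many constraints, whose total violation concentrates on a few coordinates as $s$ increases. The Euclidean norm of the violation then grows by a large factor, so the constraints may be extremely small near the feasible set. This leaves room for a long search problem within the smoothness bounds. A logarithmic penalty based on an $\ell_q$ norm, with a suitable $1\le q\le2$, shows that our growth factor has the best possible exponent.

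Several tools are borrowed. The algorithm uses regularized Taylor models [7] in composite form [10]. The search problem is a variant of the negative-curvature chain of [4], hidden by a random embedding as in [8]. The three regimes resemble those of the random energy model [11], although we use no result about that model. The new parts are the constraints of Lemmas 4.1 and 4.2 and the matching penalty.

Section 2 states the test and the main theorem. Section 3 proves the upper bound. Section 4 proves the lower bound, and a weaker one with at most $3+\log m$ variables. Section 5 gives conclusions.

**Notation:** $\|\cdot\|$ is the Euclidean norm, or the operator norm that it induces on multilinear maps. The $j$th derivative is $\nabla^j$, the Laplacian is $\Delta$, the Kronecker product is $\otimes$, and $\mathbf 1$ is a vector of ones. Logarithms are natural. We set $1/\infty:=0$ and $\infty\cdot0:=0$. The letter $C$ denotes constants that depend only on the parameters $p$ and $\eta$ below.

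## 2 Stopping criterion

We consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I. \tag{1}$$
This is the problem of [13] without the block of constraints that is kept strictly feasible. We write
$$L:=f+\sum_i\lambda_ic_i,\qquad Q:=\nabla^2L+\sum_i\theta_i\nabla c_i\nabla c_i^{\mathsf T}.$$

**Definition 2.1** ([13])**.** A point $x$ *passes the test* $(\varepsilon,\gamma_1,\gamma_2)$ if there are $\lambda$ and $\theta$, with $\lambda_{\mathcal I}\ge0$ and $\theta\ge0$, such that the following hold at $x$:

i) $\|c_{\mathcal E}\|+\|\max\{0,c_{\mathcal I}\}\|\le\varepsilon$,

ii) $\|\nabla L\|\le\varepsilon$,

iii) $Q\succeq-\varepsilon I$,

iv) $\sum_i|\lambda_ic_i|\le\gamma_1$,

v) $\sum_i\theta_ic_i^2\le\gamma_2$.

Taking $\gamma_1=\infty$ or $\gamma_2=\infty$ removes the corresponding condition. One may also demand, as in AKKT2, that $\lambda_i=\theta_i=0$ whenever $i\in\mathcal I$ and $c_i(x)<-\varepsilon$. Our results hold with or without this demand.

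Fix an integer $p\ge2$.

**Assumption 2.1.** *The function $f$ and the vector function $c$ are of class $C^{p+1}$ on $\mathbb R^n$, with $\|\nabla^jf\|\le1$ and $\|\nabla^jc\|\le1$ for $1\le j\le p+1$. A feasible point $x^0$ is given, and $f(x^0)-\inf_{\mathbb R^n}f\le1$.*

One *evaluation* returns $f$, $c$ and their derivatives up to order $p$ at one point. Let $N(m,\varepsilon,\gamma_1,\gamma_2)$ be the least evaluation budget with which some randomized algorithm outputs a passing point with probability at least $1/2$. The algorithm must do so on every problem that satisfies Assumption 2.1 and has at most $m$ constraints, with $n$ unrestricted. Define
$$\Lambda:=\min_{1\le q\le2}\left\{\Big(\frac1q-\frac12\Big)\log m+\max\Big\{\frac1{\gamma_1},\frac{q-1}{\gamma_2}\Big\}\right\}. \tag{2}$$

**Theorem 2.1.** *For every $\eta\in(0,1)$ there are $\varepsilon_0,C>0$, depending only on $p$ and $\eta$, such that for all $m\ge1$, $\varepsilon\in(0,\varepsilon_0]$ and $\gamma_1,\gamma_2\in[\varepsilon,\varepsilon_0]\cup\{\infty\}$,*
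$$\frac1C\exp\Big(\frac{2(1-\eta)\Lambda}{p-1}\Big)\le N(m,\varepsilon,\gamma_1,\gamma_2)\le\frac C{\varepsilon^{10}}\exp\Big(\frac{2\Lambda}{p-1}\Big).$$
*The upper bound is attained by a deterministic algorithm.*

The proof occupies Sections 3 and 4. To read the formula, note that for $b\ge0$,
$$\min_{1\le q\le2}\Big\{\Big(\frac1q-\frac12\Big)\log m+(q-1)b\Big\}=\begin{cases}\frac12\log m,&\log m\le b,\\ 2\sqrt{b\log m}-\frac12\log m-b,&b<\log m<4b,\\ b,&\log m\ge4b.\end{cases} \tag{3}$$
The minimum is attained at $q=1$, $q=\sqrt{(\log m)/b}$ and $q=2$, respectively.

**Corollary 2.1.** *The following hold as $\varepsilon\to0^+$.*

*a) $N(m,\varepsilon,\infty,\infty)\le C\varepsilon^{-10}$ for all $m$.*

*b) For each $A\ge0$,*
$$\varepsilon\log N(\lfloor e^{A/\varepsilon}\rfloor,\varepsilon,\infty,\varepsilon)\longrightarrow\frac1{p-1}\begin{cases}A,&A\le1,\\4\sqrt A-A-2,&1\le A\le4,\\2,&A\ge4.\end{cases}$$

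*c) $N(m,\varepsilon,\infty,\varepsilon)\le C\varepsilon^{-10}m^{1/(p-1)}$ for all $m$. No bound of the form $m^\sigma\operatorname{poly}(1/\varepsilon)$ holds with $\sigma<1/(p-1)$.*

**Proof:** In a), $\Lambda=0$. For b), use (3) with $b=1/\varepsilon$, let $\varepsilon\to0^+$, and then let $\eta\to0^+$. For c), take $q=1$ in (2) and $A=1$ in b). □

Omitting iv) is not essential to this separation. Taking $\gamma_1=1/\log(1/\varepsilon)$ increases $\Lambda$ by at most $\log(1/\varepsilon)$. Conditions i)–iv) then cost at most $C\varepsilon^{-12}$, while adding v) with $\gamma_2=\varepsilon$ gives the limits in b). On the other hand, if $\gamma_1\le\gamma_2$, then $\Lambda=1/\gamma_1$ and v) does not affect the exponent.

## 3 An algorithm satisfying the stopping criterion

Let $q$ attain the minimum in (2), and set
$$\kappa:=\Big(5+\max\Big\{\frac1{\gamma_1},\frac{q-1}{\gamma_2}\Big\}\Big)^{-1},\qquad\beta:=\frac\varepsilon4e^{-1/\kappa},\qquad\tau:=\beta\Big(\frac{\varepsilon^2}m\Big)^{1/q}.$$
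Let $M:=(\tau^{q-2}\beta^{-q})^{1/2}=\beta^{-1}(m/\varepsilon^2)^{1/q-1/2}$. For $\varepsilon\le1$ and $\gamma_1,\gamma_2\ge\varepsilon$ we have
$$1\le M\le4e^5\varepsilon^{-2}e^\Lambda,\qquad\kappa\le\frac{\gamma_1}{1+5\varepsilon},\qquad(q-1)\kappa\le\frac{\gamma_2}{1+5\varepsilon}. \tag{4}$$

For a vector $u$ of constraint values, put $\bar u_i:=u_i$ for $i\in\mathcal E$ and $\bar u_i:=\max\{0,u_i\}$ for $i\in\mathcal I$. Define
$$\sigma_i(u):=(\bar u_i^2+\tau^2)^{1/2},\qquad S(u):=\beta^q+\sum_i\sigma_i(u)^q,\qquad P(u):=\frac\kappa q\log\frac{S(u)}{S(0)}.$$
The penalty $P$ is nonnegative and of class $C^1$, and it vanishes when $\bar u=0$. Since $q\le2$ and $\sigma_i\ge\tau$,
$$\|\nabla P\|^2\le S^{-2}\sum_i\sigma_i^{2q-2}\le\tau^{q-2}/S\le M^2. \tag{5}$$

**Algorithm 3.1.** *(Logarithmic $\ell_q$ penalty)*

**Step 0 (Initialization):** Set $k:=0$ and $r:=(\varepsilon^2/M)^{1/(p-1)}$.

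**Step 1 (Solve subproblem):** Let $\hat f(d)$ and $\hat c(d)$ be the Taylor polynomials of degree $p$ of $f(x^k+d)$ and $c(x^k+d)$. Compute a global minimizer $d^k$ of
$$\hat f(d)+P(\hat c(d))+M\|d\|^{p+1}.$$

**Step 2 (Update):** Set $x^{k+1}:=x^k+d^k$. If $\|d^k\|\le r$, output $x^{k+1}$. Otherwise increase $k$ by one and return to Step 1.

The function in Step 1 is coercive, so $d^k$ exists. Each iteration uses one evaluation.

**Theorem 3.1.** *Let Assumption 2.1 hold, with at most $m$ constraints. Let $\varepsilon$ be sufficiently small in terms of $p$, and let $\gamma_1,\gamma_2\in[\varepsilon,\infty]$. Then Algorithm 3.1 outputs a point that passes the test $(\varepsilon,\gamma_1,\gamma_2)$ after at most $C\varepsilon^{-10}e^{2\Lambda/(p-1)}$ evaluations.*

**Proof:** Let $\Phi:=f+P\circ c$. By Taylor's theorem, (5), and comparison of $d^k$ with $d=0$,
$$\Phi(x^{k+1})\le\hat f(d^k)+P(\hat c(d^k))+\frac{1+M}{(p+1)!}\|d^k\|^{p+1}\le\Phi(x^k)-\frac M2\|d^k\|^{p+1}.$$
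We have $\Phi(x^0)=f(x^0)$ and $\Phi\ge\inf f$. Hence there are at most $1+2/(Mr^{p+1})=1+2\varepsilon^{-2}r^{-2}$ iterations. Together with (4), this gives the stated count.

Let $x:=x^{k+1}$ be the output. Monotonicity of $\Phi$ gives $P(c(x))\le1$. Since $S(0)\le2\beta^q$, it follows that $S(c(x))\le2\beta^qe^{q/\kappa}$. Thus the $\ell_q$ norm of the violation, and hence its Euclidean norm, is at most $2\beta e^{1/\kappa}=\varepsilon/2$. This proves i).

Put $u:=\hat c(d^k)$ and $\mathcal J:=\mathcal E\cup\{i\in\mathcal I:u_i\ge0\}$. From now on, $S$ and $\sigma_i$ are evaluated at $u$. Concavity of the logarithm gives, for $u'$ near $u$,
$$P(u')\le P(u)+\frac\kappa{qS}\sum_{i\in\mathcal J}\big[((u_i')^2+\tau^2)^{q/2}-\sigma_i^q\big],$$
with equality at $u'=u$. Therefore $d^k$ is a local minimizer of the $C^2$ function
$$\hat f(d)+\frac\kappa{qS}\sum_{i\in\mathcal J}(\hat c_i(d)^2+\tau^2)^{q/2}+M\|d\|^{p+1}. \tag{6}$$
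For $i\in\mathcal J$, the first and second derivatives of the $i$th penalty term with respect to $\hat c_i$ are
$$\lambda_i:=\frac\kappa S\sigma_i^{q-2}u_i,\qquad\hat\theta_i:=\frac\kappa S\sigma_i^{q-4}\big((q-1)u_i^2+\tau^2\big).$$
Set $\lambda_i:=\hat\theta_i:=0$ for $i\notin\mathcal J$, and let $\theta:=(1+\varepsilon)\hat\theta$. Then $\lambda_{\mathcal I}\ge0$, $\|\lambda\|\le M$ and $0\le\hat\theta_i\le M^2$. Moreover,
$$\sum_i|\lambda_iu_i|\le\kappa,\qquad\sum_i\hat\theta_iu_i^2\le(q-1)\kappa+\frac{m\tau^q}{\beta^q}=(q-1)\kappa+\varepsilon^2. \tag{7}$$

The derivatives of orders $0$, $1$ and $2$ of $\hat f$ and $\hat c$ at $d^k$ differ from those of $f$ and $c$ at $x$ by at most $r^{p-1}=\varepsilon^2/M$. The first-order necessary condition for (6) therefore gives $\|\nabla L\|\le(p+3)\varepsilon^2$. For the second-order condition, we treat the rank-one terms with
$$(a+b)^2\le(1+\varepsilon)a^2+(1+\varepsilon^{-1})b^2, \tag{8}$$
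and obtain $Q\succeq-\big((p^2+p+2)\varepsilon^2+2\varepsilon^3\big)I$. Thus ii) and iii) hold for small $\varepsilon$.

Finally, (4), (7) and (8) give
$$\sum_i|\lambda_ic_i(x)|\le\kappa+\varepsilon^2\le\Big(\frac1{1+5\varepsilon}+\varepsilon\Big)\gamma_1,$$
$$\sum_i\theta_ic_i(x)^2\le(1+\varepsilon)^2\big((q-1)\kappa+\varepsilon^2+\varepsilon^3\big)\le(1+\varepsilon)^2\Big(\frac1{1+5\varepsilon}+2\varepsilon\Big)\gamma_2.$$
Both coefficients are at most one for small $\varepsilon$, which proves iv) and v). If $i\in\mathcal I$ and $c_i(x)<-\varepsilon$, then $u_i<0$, so $\lambda_i=\theta_i=0$. □

## 4 Cost of the stopping criterion

Fix $\eta\in(0,1/4)$. We prove the lower bound with $1-4\eta$ in place of $1-\eta$, which suffices.

Let $\chi$ be a $C^\infty$ function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. For $t\ge0$ define the ramp
$$\phi_t(s):=\int_{-\infty}^s\big(\chi(\sigma)-\chi(\sigma-t)\big)\,d\sigma .$$
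It equals $0$ for $s\le0$ and $t$ for $s\ge t+1$. We have $0\le\phi_t'\le1$, with $\phi_t'=1$ on $[1,t]$. Each derivative of positive order is bounded independently of $t$. We also put
$$\mu(q):=\frac2q-\frac1{q^2}-\frac12\in\Big[\frac14,\frac12\Big],\qquad1\le q\le2.$$

The first lemma gives a finite family of functions that behave like the constraint in the Introduction, and whose Euclidean norm grows for every $u$.

**Lemma 4.1.** *There are integers $k\ge1$ and $m_0\ge e^k$, depending only on $\eta$, with the following property. For each $q\in[1,2]$ there are a number $0<b\le(1+\eta)q^{-2}\log m_0$, a $C^\infty$ map $w:\mathbb R\times\mathbb R^k\to(0,\infty)^{m_0}$, and a function $a:\mathbb R\to[0,1]$ vanishing outside $[1,b]$, such that:*

*a) $w(s,u)=\mathbf 1/\sqrt{m_0}$ for $s\le0$;*

*b) for $s\ge b$, we have $w(s,u)=w(b,u)$ and $\log\|w(b,u)\|=G_0:=(1-\eta)\mu(q)\log m_0$;*

*c) $\partial_sw_i+a(s)\Delta_uw_i\le0$ and $a(s)\|\nabla_uw_i\|^2\le w_i^2$ for all $i$;*

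*d) the derivatives of $w$ of orders $0$ to $2p+2$ are bounded by $C$.*

**Proof:** Choose integers $k\ge12/\eta$ and $\nu$ with $\log\nu\ge k\log k+\sqrt{1+\pi^2k}$. Let $m_0:=\nu^k$, and let $\xi_1,\dots,\xi_{m_0}$ be the points of $\frac{2\pi}\nu\{0,\dots,\nu-1\}^k$. Define a smoothed distance on the torus by
$$D(u):=\Big(\nu^{-2}+\sum_{l=1}^k(2-2\cos u_l)\Big)^{1/2}.$$
We have $D\,\partial_lD=\sin u_l$ and $\sin^2u_l\le2-2\cos u_l$. Hence
$$\|\nabla D\|\le1,\qquad D\Delta D=\sum_l\cos u_l-\|\nabla D\|^2\ge k-1-\frac{D^2}2. \tag{9}$$

Set
$$\omega:=\frac{q^2}k,\qquad\alpha:=\frac{2q(1-1/k)-1}\omega,\qquad\ell:=\frac{\log(\nu/k)}\omega,\qquad b:=\ell+3.$$
The bound on $b$ holds because $\eta\log m_0\ge12$. Let $\rho(s):=k\exp(\omega\phi_\ell(s-1))$. This function equals $k$ for $s\le1$ and $\nu$ for $s\ge\ell+2$. Define
$$\tilde w_i(s,u):=\frac1{\sqrt{m_0}}\Big(\frac{\rho(s)}k\Big)^\alpha\exp\big(-\chi(s)\rho(s)D(u-\xi_i)\big),\qquad a(s):=\frac{\phi_\ell'(s-1)}{\rho(s)^2}.$$

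For every $u$, some grid point satisfies $\nu D(u-\xi_i)\le\sqrt{1+\pi^2k}$. Also, $\alpha\le k$ and $\alpha-k/2=k\mu(q)-2/q$. Keeping only that coordinate, we obtain
$$\log\|\tilde w(b,u)\|\ge(k\mu(q)-2)\log\nu-k\log k-\sqrt{1+\pi^2k}\ge(k\mu(q)-3)\log\nu\ge G_0.$$
We now normalize:
$$w(s,u):=\Big(\frac{e^{G_0}}{\|\tilde w(b,u)\|}\Big)^{\chi(s-\ell-2)}\tilde w(s,u).$$
Properties a) and b) are immediate. Property d) follows by compactness, since $w$ is smooth jointly in $(q,s,u)$, periodic in $u$, and constant in $s$ on either side of a fixed bounded interval.

It remains to prove c). Outside $[1,\ell+2]$ we have $a=0$ and $\partial_sw_i\le0$. Inside this interval, $w_i$ is a constant multiple of $\rho^\alpha e^{-y}$, where $y:=\rho D(u-\xi_i)>0$. The second inequality in c) follows from $\|\nabla D\|\le1$. For the first, use (9) and $1/(2\rho^2)\le\omega/k$:
$$\begin{aligned}\frac{\partial_sw_i+a\Delta_uw_i}{w_i}&\le\phi_\ell'(s-1)\Big[\omega\alpha-\omega y+1-\frac{k-1}y+\frac y{2\rho^2}\Big]\\&\le\phi_\ell'(s-1)\Big(1-\frac1k\Big)\Big[2q-\frac ky-\omega y\Big].\end{aligned}$$
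The last bracket is nonpositive because $k/y+\omega y\ge2\sqrt{k\omega}=2q$. □

We next use copies of $w$ one after another. The derivative bounds must not deteriorate with the number of copies.

**Lemma 4.2.** *Given $m\ge1$ and $\gamma_1,\gamma_2\in(0,\infty]$, there are $t_1,t_2,G\ge0$ with*
$$\gamma_1t_1+\gamma_2t_2\le1-2\eta,\qquad G\ge(1-4\eta)\Lambda-C, \tag{10}$$
*integers $1\le m'\le m$ and $0\le n_1\le\log m$, and a $C^\infty$ map $R:\mathbb R\times\mathbb R^{n_1}\to(0,\infty)^{m'}$, such that:*

*a) $R(s,v)=\mathbf 1/\sqrt{m'}$ for $s\le0$, and $\|R(s,v)\|=e^G$ for $s\ge1+\max\{t_1,t_2\}$;*

*b) $\|\nabla^jR\|\le Ce^G$ for $0\le j\le p+1$;*

*c) for each $s$ there is a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le k$ such that, for all $i$ and $v$,*
$$\partial_sR_i+\operatorname{tr}(\Sigma\nabla_v^2R_i)\le\phi_{t_1}'(s)R_i,\qquad\nabla_vR_i^{\mathsf T}\Sigma\nabla_vR_i\le\phi_{t_2}'(s)R_i^2.$$

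**Proof:** Write the maximum in (2) as the maximum of $(1-\sigma)/\gamma_1+\sigma(q-1)/\gamma_2$ over $\sigma\in[0,1]$. The whole expression is convex in $q$ and affine in $\sigma$, so the minimax theorem applies. It gives $b_1,b_2\ge0$ with $\gamma_1b_1+\gamma_2b_2\le1$ such that $\Lambda-b_1$ is the value of (3) at $b=b_2$.

In the three cases of (3), take $(q,\ell_0)$ to be $(1,\log m)$, $(\sqrt{(\log m)/b_2},\log m)$ and $(2,4b_2)$, respectively. In each case,
$$\Lambda=b_1+\mu(q)\ell_0,\qquad\ell_0\le\log m,\qquad\ell_0\le q^2b_2.$$
Apply Lemma 4.1 with this $q$, and put
$$J:=\Big\lfloor\frac{(1-3\eta)\ell_0}{\log m_0}\Big\rfloor,\qquad t_1:=(1-3\eta)b_1,\qquad t_2:=Jb,\qquad G:=t_1+JG_0.$$
Then $t_2\le(1-2\eta)b_2$ and $G\ge(1-4\eta)\Lambda-\log m_0$, which gives (10). Let $m':=m_0^J\le m$ and $n_1:=kJ\le\log m$. For $v=(v_1,\dots,v_J)$ with $v_l\in\mathbb R^k$, define
$$R(s,v):=e^{\phi_{t_1}(s)}\bigotimes_{l=1}^Jw(s-(l-1)b,v_l),$$
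where the empty product is $1$.

Property a) holds because the norm is multiplicative under $\otimes$. On the slab $(l-1)b\le s\le lb$, only the $l$th factor of the product varies with $s$. There, let $\Sigma$ be $a(s-(l-1)b)$ times the orthogonal projection onto the block $v_l$. Outside the slabs, let $\Sigma:=0$. If $\Sigma\ne0$, then $s\in[1,t_2]$, so $\phi_{t_2}'(s)=1$. Thus c) follows from Lemma 4.1 c).

For b), let $\hat w(u):=e^{-G_0}w(b,u)$, which is a unit vector. We claim that $V(v):=\bigotimes_l\hat w(v_l)$ satisfies $\|\nabla^jV\|\le C$ for $j\le p+1$, whatever the number of factors. Fix $v$ and a unit vector $y=(y_l)$, and consider
$$g(\sigma,\sigma'):=\langle V(v+\sigma y),V(v+\sigma'y)\rangle=\prod_lg_l(\sigma,\sigma'),$$
where $g_l:=\langle\hat w(v_l+\sigma y_l),\hat w(v_l+\sigma'y_l)\rangle$.

At the origin, $g_l=1$, and its first derivatives vanish because $\|\hat w\|\equiv1$. Its derivatives of orders $2$ to $2p+2$ are bounded by $C\|y_l\|^2$. The same statements about derivatives therefore hold for $\log g_l$. Summing over $l$ bounds the derivatives of $\log g$ at the origin by $C$, and hence those of $g$. Since $\|\nabla^jV(v)[y,\dots,y]\|^2=\partial_\sigma^j\partial_{\sigma'}^jg(0,0)$, polarization proves the claim.

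On the $l$th slab, $R$ is the scalar $e^{\phi_{t_1}(s)+(l-1)G_0}$ times the Kronecker product of such a $V$, one factor $w$, and a constant unit vector. Leibniz's rule gives b). Outside the slabs the same argument applies without the factor $w$. □

The next proposition reduces an unconstrained search problem to the test. The function to be searched may have very large derivatives.

**Proposition 4.1.** *Let $C_0\ge1$, and let $\varepsilon_0$ be sufficiently small in terms of $p$, $\eta$ and $C_0$. Let $0<\varepsilon\le\varepsilon_0$ and $\gamma_1,\gamma_2\in[\varepsilon,\varepsilon_0]\cup\{\infty\}$, and take $G,m',n_1$ from Lemma 4.2. Suppose that $F:\mathbb R^{n_2}\to[0,\infty)$ is $C^\infty$ and*
$$F(0)\le C_0,\qquad\|\nabla^jF\|\le C_0e^{jG/(p+1)},\quad1\le j\le p+1. \tag{11}$$
*Then there is a problem with $m'$ inequality constraints and $1+n_1+n_2$ variables that satisfies Assumption 2.1 and has the following properties. Its starting point does not depend on $F$, and each of its evaluations can be computed from one evaluation of $F$. Every point that passes the test yields, by a fixed linear map, a point $z$ with*
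$$\|\nabla F(z)\|\le1,\qquad y^{\mathsf T}\nabla^2F(z)y\ge-\|y\|^2\quad\text{for all }y\perp\nabla F(z). \tag{12}$$

**Proof:** Put $K:=(k+2)/\eta$ and write $(s,v,z):=Kx$. Let
$$s_*:=1+1/\varepsilon,\qquad\psi(s):=\int_0^s(1-\chi(\sigma-s_*))\,d\sigma,\qquad\Theta(\sigma):=2\chi(\sigma+1)-1.$$
Consider the problem of minimizing $f$ subject to $c\le0$, where
$$f:=-\gamma_1\phi_{t_1}(s)-\gamma_2\phi_{t_2}(s)-\eta\varepsilon\psi(s),\qquad c:=2\varepsilon e^{-G}\,\Theta(s+F(z))\,R(s,v). \tag{13}$$
If $\gamma_i=\infty$, then $t_i=0$ and the corresponding term is absent. The starting point is $(s,v,z)=(-1-C_0,0,0)$. It is feasible because $\Theta=-1$ there.

We first verify Assumption 2.1. By (10), the objective gap is at most $1-2\eta+\eta\varepsilon(s_*+2+C_0)$, which is at most one for small $\varepsilon_0$.

For $s\ge0$, we have $c=2\varepsilon e^{-G}R$, because $F\ge0$. For $s\le0$, we have $c=2\varepsilon e^{-G}\Theta(s+F(z))\mathbf 1/\sqrt{m'}$. Apply Lemma 4.2 b) in the first region, and the chain rule with (11) in the second. The derivatives of $c$ of orders $1$ to $p+1$ with respect to $x$ are then at most a constant times $\varepsilon_0$, with the constant depending only on $p,\eta,C_0$. The same is true of $f$. Thus Assumption 2.1 holds for small $\varepsilon_0$.

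Now suppose that a point passes the test with multipliers $\lambda,\theta\ge0$. From here on, derivatives and $Q$ refer to the variables $(s,v,z)$. Conditions ii) and iii) imply
$$\|\nabla L\|\le\varepsilon/K,\qquad Q\succeq-(\varepsilon/K)I. \tag{14}$$

Suppose that $s\ge s_*$. Since $t_1,t_2\le1/\varepsilon$, we have $c>0$ and $\|c\|=2\varepsilon$. This contradicts i).

Suppose that $0\le s<s_*$. Then $c>0$ and $\psi'(s)=1$. Take $\Sigma$ from Lemma 4.2 c), and let $Q_{vv}$ be the block of $Q$ corresponding to $v$. By iv) and v),
$$\partial_sL+\operatorname{tr}(\Sigma Q_{vv})\le\partial_sf+\phi_{t_1}'\sum_i\lambda_ic_i+\phi_{t_2}'\sum_i\theta_ic_i^2\le-\eta\varepsilon=-\frac{(k+2)\varepsilon}K.$$
By (14), the left side is at least $-(k+1)\varepsilon/K$. This is again a contradiction.

Hence $s<0$. Put $W:=2\varepsilon e^{-G}\Theta'(s+F(z))\sum_i\lambda_i/\sqrt{m'}$. Then
$$\partial_sL=W-\eta\varepsilon,\qquad\nabla_zL=W\nabla F(z).$$
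By (14), $W\ge\varepsilon/K$ and $\|\nabla F(z)\|\le1$. If $y\perp\nabla F(z)$, the direction $(0,0,y)$ is orthogonal to every constraint gradient, and the quadratic form $Q$ takes the value $Wy^{\mathsf T}\nabla^2F(z)y$ on it. Now (14) gives the second part of (12). □

**Remark 1.** Every feasible point of (13) has $s<0$. Near such a point all constraints coincide, and their common gradient is nonzero when they are active. The Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ) therefore hold at every feasible point. So does CAKKT2-regularity, which CRCQ implies [2, 13]. Assuming these qualitative conditions does not improve Theorem 2.1.

It remains to make (12) hard to satisfy. We adapt the chain of [4] so that it has negative curvature on a plane and is hidden from randomized algorithms.

**Lemma 4.3.** *There is $C_0$, depending only on $p$, with the following property. For each integer $T\ge1$ there are $n_2$ and a random $C^\infty$ function $F:\mathbb R^{n_2}\to[0,\infty)$ with*
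$$F(0)\le C_0,\qquad\|\nabla^jF\|\le C_0\max\{1,T^{(j-2)/2}\},\quad1\le j\le p+1,$$
*such that any algorithm using fewer than $T$ evaluations outputs a point satisfying (12) with probability less than $1/2$.*

**Proof:** Fix $C^\infty$ functions $\Psi,\Gamma:\mathbb R^2\to[0,\infty)$ that are constant outside a compact set. We require $\Gamma(y)=\|y\|^2$ on the unit disc. We require $\Psi$ to vanish for $\|y\|\le1/2$, to be convex on the unit disc, and to be at least one for $\|y\|\ge1$. For $y_1,\dots,y_T\in\mathbb R^2$ let
$$H(y):=\Gamma(y_1)+\sum_{i=2}^T\Psi(y_{i-1})\Gamma(y_i).$$
Each term involves at most two consecutive blocks. Hence $|H|\le CT$, $\|\nabla H\|\le C\sqrt T$, and $\|\nabla^jH\|\le C$ for $2\le j\le p+1$.

If $\|y_T\|<1$, let $i$ be the first index with $\|y_i\|<1$. With the conventions $\Psi(y_0):=1$ and $\Gamma(y_{T+1}):=0$,
$$\nabla^2_{y_i}H=2\Psi(y_{i-1})I+\Gamma(y_{i+1})\nabla^2\Psi(y_i)\succeq2I. \tag{15}$$

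Let $n_2:=2Tn_0$, with $n_0$ to be chosen. Let $U=(U_1,\dots,U_T)$ be an $n_2\times2T$ matrix, where each $U_i$ has two columns. The columns have fixed disjoint supports of size $n_0$, and their nonzero entries are independent and uniform on $\{\pm n_0^{-1/2}\}$. Put $y(z):=\sqrt T\,U^{\mathsf T}z$. For $r_0\ge1$ define
$$F(z):=\frac{r_0}2\sqrt{r_0^2+\|z\|^2}-\big(1-\chi(\|z\|-r_0)\big)\frac{H(y(z))}T.$$

The second term and its gradient are bounded by a constant $C_1$ independent of $r_0$, $T$ and $n_0$. Fix $r_0:=3(C_1+1)$. Then $F\ge0$, and the stated derivative bounds follow from those on $H$.

The first term has Hessian at most $I/2$, and its gradient has norm greater than $C_1+1$ when $\|z\|\ge r_0$. Thus (12) implies $\|z\|<r_0$. If also $\|y_T(z)\|<1$, then (15) gives $\nabla^2F(z)\preceq-\frac32I$ on a plane. That plane contains a nonzero vector orthogonal to $\nabla F(z)$, contrary to (12). Consequently,
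$$(12)\ \Longrightarrow\ \|z\|<r_0\ \text{ and }\ \|y_T(z)\|\ge1. \tag{16}$$

We may assume that the algorithm makes $T-1$ queries $z^1,\dots,z^{T-1}$ and outputs $z^T$. Let $F_t$ be obtained from $F$ by keeping only the first $t$ terms of $H$. Consider the modified run in which query $t$ is answered with $F_t$, extending the algorithm arbitrarily to inconsistent answers.

In this run, $z^t$ is independent of $U_t,\dots,U_T$. For fixed $z$ we have $\mathbb E\|y_i(z)\|^2\le T\|z\|^2/n_0$. By Markov's inequality and a union bound, the following event fails with probability at most $4T^3(r_0+1)^2/n_0$:
$$\text{for every }t\le T,\text{ either }\|z^t\|>r_0+1\text{ or }\|y_i(z^t)\|<\tfrac12\text{ for all }i\ge t.$$
Choose $n_0$ so that this bound is less than $1/2$. On the event, $F=F_t$ near $z^t$ for every $t$. By induction, the modified run coincides with the true run. By (16), its output violates (12). □

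**Proof of Theorem 2.1:** The upper bound is Theorem 3.1. For the lower bound, take $G$ from Lemma 4.2 and $T:=\lfloor e^{2G/(p-1)}\rfloor\ge1$. Since
$$\frac{j-2}{p-1}\le\frac j{p+1}\qquad\text{for }j\le p+1,$$
the functions of Lemma 4.3 satisfy (11). By Proposition 4.1, an algorithm that passes the test gives an algorithm that finds (12), with the same budget and at least the same success probability. Lemma 4.3 therefore gives $N\ge T\ge\frac12e^{2G/(p-1)}$, and (10) completes the proof. □

The dimension used above is a power of $T$. The growth with $m$ persists, at a smaller rate, with very few variables. We use the following result [16, Theorem 3.2]. Consider functions $\varphi:\mathbb R^2\to[-1,1]$ with $\|\nabla\varphi\|\le1$ and a 1-Lipschitz gradient. Every deterministic algorithm needs, in the worst case, $\Omega(1/r)$ value and gradient queries to find a point with $\|\nabla\varphi\|\le r$, as $r\to0^+$.

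**Theorem 4.1.** *Under the parameter restrictions of Theorem 2.1, with $\varepsilon_0$ reduced if necessary, consider problems that satisfy Assumption 2.1 and have at most $m$ constraints and at most $3+\log m$ variables. On some such problem, any given deterministic algorithm needs at least $C^{-1}e^{(1-\eta)\Lambda/(2p)}-1$ evaluations to pass the test.*

**Proof:** Take $G$ from Lemma 4.2, applied with $\eta/4$, and put $r:=e^{-G/(2p)}$. Fix a compactly supported $C^\infty$ function $\zeta\ge0$ whose translates by $\mathbb Z^2$ sum to one. For $\varphi$ as above, define
$$\varphi_r(y):=\sum_{\xi\in\mathbb Z^2}\zeta(y/r-\xi)\big[\varphi(r\xi)+\nabla\varphi(r\xi)^{\mathsf T}(y-r\xi)\big].$$
Near any point, only a bounded number of terms contribute. At that point, each contributing bracket differs from the affine Taylor polynomial of $\varphi$ by $O(r^2)$ in value and $O(r)$ in gradient. Hence
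$$|\varphi_r|\le C,\qquad\|\nabla\varphi_r-\nabla\varphi\|\le Cr,\qquad\|\nabla^j\varphi_r\|\le Cr^{2-j}\quad(2\le j\le p+1).$$
The function $F(z):=C+\varphi_r(z/r)$ is nonnegative, with $\|\nabla F\|\le C/r$ and $\|\nabla^jF\|\le Cr^{2-2j}$ for $j\ge2$. These bounds imply (11), since $\max\{1,2j-2\}\le2pj/(p+1)$ for $1\le j\le p+1$.

One evaluation of $F$ uses a bounded number of queries to $\varphi$. Moreover, (12) gives $\|\nabla\varphi(z/r)\|\le Cr$. For small $r$, the conclusion follows from Proposition 4.1, the cited result and (10). Otherwise $\Lambda$ is bounded, and the conclusion is trivial for large $C$. □

## 5 Conclusions

Under Assumption 2.1, second-order complementarity by itself rules out an evaluation bound that is polynomial in the inverse tolerance and independent of the number of constraints. Formula (2) gives the exact exponential rate. When first-order complementarity is omitted, the penalty that attains this rate is based on the $\ell_1$ norm for $\log m\le1/\gamma_2$, on the $\ell_2$ norm for $\log m\ge4/\gamma_2$, and on an intermediate norm between these thresholds.

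The result has definite limits. An exponential cost due to second-order complementarity alone requires exponentially many constraints, as Corollary 2.1 c) shows. The factor $\varepsilon^{-10}$ has not been optimized, and Algorithm 3.1 solves its subproblems globally, so we make no claim about running time. Our hard problems use inequality constraints. We do not know whether the same lower bound holds with equality constraints only.
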